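\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{Fast Computing for Distance Covariance by Recentering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance covariance is a measure of dependence whose sample version is a sum
over all pairs of observations. Huo and Sz\'ekely proved that, for real
variables, the unbiased estimator of its square can be computed in
$O(n\log n)$ operations. Their proof, and the later one of Chaudhuri and Hu,
split the pairs by concordance and evaluate four families of two-dimensional
partial sums. We give a simpler proof that needs neither step. A distance
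matrix on the line becomes block diagonal when it is centered at a median
observation, and a change of centering alters the estimator only through row
sums. This yields a one-line recursion for the estimator itself. The time bound
holds in the worst case, the memory is linear, and ties need no special
treatment.
\end{abstract}

\section{Introduction}

Distance covariance \citep{SRB2007} vanishes exactly when two random variables
are independent, which makes it useful for independence testing and for feature
screening \citep{LZZ2012}. Evaluating it from its definition takes order $n^2$
operations on a sample of size $n$. The main result of \citet{HS2016} is that
$O(n\log n)$ operations suffice for the unbiased estimator when both variables
are real. In this paper we give a short, self-contained proof of that theorem.

Huo and Sz\'ekely expand the estimator into three terms. Two of them involve
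only row sums of the distance matrices, which are easy to find after sorting.
In the third, $\sum_{i,j}|x_i-x_j||y_i-y_j|$, they separate concordant from
discordant pairs and multiply out. This leads to the two-dimensional partial
sums
\begin{equation}\label{eq:dominance}
\sum_{j:\ x_j<x_i,\ y_j<y_i} c_j \qquad (1\le i\le n)
\end{equation}
for the four weights $c_j=1,\ x_j,\ y_j,\ x_jy_j$, which they obtain from a
table indexed by dyadic intervals. The simplest earlier proof that we know is
due to \citet{CH2019}. It makes essentially the same reduction, allows ties,
and accumulates the four families of sums during a merge sort, in the way that
one counts inversions. \citet{BS2018} compute the inner product of two tree
metrics in $O(n\log n)$ time by a more elaborate method.

Our main idea is that the easy step, finding row sums, is already enough.
Centering a matrix means subtracting $u_i+u_j$ from its $(i,j)$ entry, for some
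vector $u$. Row sums pay for a change from one vector $u$ to another, so we may
choose the most convenient one. If $u_i$ is the distance from $x_i$ to a median
observation, every entry joining the lower half of the sample to the upper half
becomes zero. Two half-size copies of the problem remain. The three-term
expansion, the concordance signs, the sums \eqref{eq:dominance} and the
separate algorithm for them all disappear.

The ingredients are familiar. The function $|x-z|+|x'-z|-|x-x'|$ is twice the
covariance of a Brownian motion pinned at $z$. Its role in distance covariance,
and the freedom to choose $z$, are explained in \citet{SR2009} and
\citet{SSGF2013}. Halving a presorted point set is a standard technique
\citep{Bentley1980}, as is routing distances through a separating point; see,
e.g., \citet{Choromanski2024} for trees. Our contribution is to move $z$ at
every step of the halving, which gives identity \eqref{eq:recursion}. We have
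not seen this proof elsewhere. The complexity bounds themselves are not new.

Section~\ref{sec:review} recalls the estimator, and Section~\ref{sec:reform}
rewrites it with only one matrix centered. Section~\ref{sec:fast} derives the
recursion and proves the theorem. Section~\ref{sec:example} works through an
example, and Section~\ref{sec:conclusion} concludes. The Appendix contains the
algorithm in step form and the proofs of two elementary lemmas.

\section{A Review of the Estimator}\label{sec:review}

For real random variables $X$ and $Y$ with finite means, the squared distance
covariance is
\[
\mathcal V^2(X,Y)=\frac1{\pi^2}\int_{\mathbb R^2}
\frac{|\phi_{X,Y}(t,s)-\phi_X(t)\phi_Y(s)|^2}{t^2s^2}\,dt\,ds,
\]
where $\phi$ denotes a characteristic function. Given real pairs
$(x_1,y_1),\dots,(x_n,y_n)$ with $n\ge4$, write
\[
a_{ij}=|x_i-x_j|,\qquad b_{ij}=|y_i-y_j|,\qquad
a_{i\cdot}=\sum_{j=1}^n a_{ij},\qquad a_{\cdot\cdot}=\sum_{i=1}^n a_{i\cdot}.
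\]

\begin{defn}[\citealp{SR2014}]
For $i\ne j$, let
\[
\widetilde A_{ij}=a_{ij}-\frac{a_{i\cdot}}{n-2}-\frac{a_{j\cdot}}{n-2}
+\frac{a_{\cdot\cdot}}{(n-1)(n-2)},
\]
and form $\widetilde B_{ij}$ from $(b_{ij})$ by the same rule. Set
\begin{equation}\label{eq:Omega}
\Omega_n=\frac1{n(n-3)}\sum_{i\ne j}\widetilde A_{ij}\widetilde B_{ij}.
\end{equation}
\end{defn}

For an i.i.d.\ sample, $\Omega_n$ is unbiased for $\mathcal V^2(X,Y)$
\citep[Proposition~1]{SR2014}. We do not use this fact: the data below are
arbitrary real numbers, not necessarily distinct. As in the earlier work,
arithmetic operations and comparisons have unit cost. The only outside result
we need is that $n$ numbers can be sorted with $O(n\log n)$ operations in the
worst case and $O(n)$ memory \citep[Section~5.2.4]{Knuth1998}.

\section{Reformulation: Centering One Matrix}\label{sec:reform}

For $I\subseteq\{1,\dots,n\}$ and real numbers $u_i$, $i\in I$, define
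\begin{equation}\label{eq:F}
F(I,u)=\sum_{i,j\in I}(a_{ij}-u_i-u_j)\,b_{ij}.
\end{equation}
In particular $F(\emptyset,u)=0$. The estimator is, up to its normalization,
one value of $F$.

\begin{lem}\label{lem:reform}
We have $n(n-3)\,\Omega_n=F(\{1,\dots,n\},u)$, where
\begin{equation}\label{eq:u}
u_i=\frac{a_{i\cdot}}{n-2}-\frac{a_{\cdot\cdot}}{2(n-1)(n-2)}.
\end{equation}
\end{lem}

This is a standard consequence of the fact that the rows of $\widetilde A$ sum
to zero \citep[Lemma~1]{SR2014}. Appendix~\ref{app:proofs} gives the complete
calculation.

\section{Fast Algorithm}\label{sec:fast}

Two lemmas lead to the theorem. The first is the well-known computation of row
sums. Versions of it appear in \citet[Section~4]{HS2016} and
\citet[Section~3.1]{CH2019}, and we prove it in Appendix~\ref{app:proofs}.

\begin{lem}\label{lem:rows}
Given $z_1\le\dots\le z_k$, all the sums $\sum_{s=1}^k|z_t-z_s|$,
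$1\le t\le k$, can be computed in $O(k)$ operations.
\end{lem}

The second lemma is the recentering step.

\begin{lem}\label{lem:recenter}
Suppose that $x_1\le\dots\le x_n$. Let $m\in I\subseteq\{1,\dots,n\}$, and put
\[
L=\{i\in I:i<m\},\qquad R=\{i\in I:i>m\},\qquad
v_i=|x_i-x_m|,\qquad r_i=\sum_{j\in I}b_{ij}.
\]
Then, for every $u$,
\begin{equation}\label{eq:recursion}
F(I,u)=F(L,v)+F(R,v)+2\sum_{i\in I}(v_i-u_i)\,r_i.
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:recenter}]
Since $b_{ij}=b_{ji}$,
\[
F(I,u)-F(I,v)=\sum_{i,j\in I}\bigl[(v_i-u_i)+(v_j-u_j)\bigr]b_{ij}
=2\sum_{i\in I}(v_i-u_i)\,r_i.
\]
Unless $i$ and $j$ are both in $L$ or both in $R$, the point $x_m$ lies in the
closed interval between $x_i$ and $x_j$, so that $a_{ij}-v_i-v_j=0$. Hence
$F(I,v)=F(L,v)+F(R,v)$.
\end{proof}

We can now prove the theorem of Huo and Sz\'ekely.

\begin{theorem}\label{th:main}
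For any $n\ge4$ pairs of real numbers, the unbiased estimator $\Omega_n$ in
\eqref{eq:Omega} can be computed with $O(n\log n)$ operations in the worst case
and $O(n)$ memory.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
Sort the pairs so that $x_1\le\dots\le x_n$, and compute the vector $u$ in
\eqref{eq:u} by Lemma~\ref{lem:rows}. Sort once more to list the indices
$1,\dots,n$ in nondecreasing order of $y_i$. By Lemma~\ref{lem:reform}, it
remains to find $F(\{1,\dots,n\},u)$.

We apply \eqref{eq:recursion} recursively. Each call receives a set $I$ of
consecutive integers, listed in nondecreasing order of $y_i$, together with the
values $u_i$, $i\in I$. If $I$ is empty, it returns $0$. Otherwise it takes
$m=\lfloor(\min I+\max I)/2\rfloor$. Lemma~\ref{lem:rows} gives the $r_i$, and
one pass through the list gives the $v_i$, the sum in \eqref{eq:recursion}, and
the sublists $L$ and $R$, still ordered by $y_i$. Thus the call costs $O(|I|)$,
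apart from the two calls for $F(L,v)$ and $F(R,v)$.

Both $L$ and $R$ have at most $|I|/2$ elements, so nonempty sets occur on at
most $1+\log_2n$ levels of the recursion. The sets on one level are disjoint,
so each level costs $O(n)$. The calls in progress at any moment occupy
$O(n+n/2+n/4+\cdots)=O(n)$ memory.
\end{proof}

Appendix~\ref{app:algorithms} lists these steps for implementation.

\section{A Numerical Illustration}\label{sec:example}

The following example has ties in both variables and can be checked by hand.
Take
\[
x=(0,0,3,6,12),\qquad y=(1,0,4,6,4).
\]
The row sums $a_{i\cdot}$ are $(21,21,18,21,39)$, so \eqref{eq:u} gives
$u=(2,2,1,2,8)$. Table~\ref{tab:example} traces the recursion. Its last column
adds up to $48$, and therefore $\Omega_5=48/10$.

\begin{table}[htbp]
\centering
\begin{tabular}{lclllr}
\hline
$I$ & $m$ & $u$ & $v$ & $r$ & $2\sum(v_i-u_i)r_i$\\
\hline
$\{1,\dots,5\}$ & 3 & $(2,2,1,2,8)$ & $(3,3,0,3,9)$ & $(12,15,9,15,9)$ & $84$\\
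$\{1,2\}$ & 1 & $(3,3)$ & $(0,0)$ & $(1,1)$ & $-12$\\
$\{4,5\}$ & 4 & $(3,9)$ & $(0,6)$ & $(2,2)$ & $-24$\\
\hline
\end{tabular}
\caption{The recursion on five observations, with vectors written in order of
index. The calls on $\{2\}$ and $\{5\}$ have $r=0$ and contribute nothing.}
\label{tab:example}
\end{table}

For comparison with the definition, the nonzero entries of $\widetilde A$ above
the diagonal are $\widetilde A_{12}=\widetilde A_{45}=-4$ and
$\widetilde A_{14}=\widetilde A_{15}=\widetilde A_{24}=\widetilde A_{25}=2$.
The corresponding entries of $\widetilde B$ are $-3,-1,1,1,1,1$. The sum in
\eqref{eq:Omega} is thus $2(12+4+8)=48$, as expected. We have not carried out
timing experiments and make no claim about speed relative to existing software.

\section{Conclusion}\label{sec:conclusion}

The $O(n\log n)$ bound for univariate distance covariance follows from row sums
and the single identity \eqref{eq:recursion}. Running the algorithm on $(x,y)$,
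$(x,x)$ and $(y,y)$ gives the bias-corrected distance correlation. The original
statistic $\mathcal V_n^2$ of \citet{SRB2007} needs only a different starting
vector. With $u_i=a_{i\cdot}/n-a_{\cdot\cdot}/(2n^2)$, the matrix
$(a_{ij}-u_i-u_j)$ is the double centered distance matrix. Its rows sum to
zero, so $n^2\mathcal V_n^2=F(\{1,\dots,n\},u)$ as in Lemma~\ref{lem:reform}.

Lemmas~\ref{lem:reform} and~\ref{lem:recenter} use nothing about $(b_{ij})$
except its symmetry and its zero diagonal. The same algorithm therefore applies
to any dissimilarity on the second variable for which the $r_i$ can be found in
$O(|I|)$ operations. One example is $b_{ij}=\mathbf 1(y_i\ne y_j)$ for a
categorical response, where $r_i$ is $|I|$ minus the number of members of $I$
in the category of $i$.

\appendix

\section{Algorithms}\label{app:algorithms}

\noindent\textbf{Algorithm 1: Unbiased Squared Distance Covariance}\\
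\textbf{Inputs:} Real pairs $(x_1,y_1),\dots,(x_n,y_n)$, $n\ge4$.\\
\textbf{Output:} $\Omega_n$.
\begin{enumerate}
\item Relabel the pairs so that $x_1\le\dots\le x_n$.
\item Compute the $a_{i\cdot}$ by \eqref{eq:rows}, and then $u$ by
\eqref{eq:u}.
\item Let $I$ list $1,\dots,n$ in nondecreasing order of $y_i$.
\item Return $\textsc{Recenter}(I,u)/(n(n-3))$.
\end{enumerate}

\medskip
\noindent\textbf{Algorithm 2: The Subroutine} \textsc{Recenter}\\
\textbf{Inputs:} A list $I$ of indices in nondecreasing order of $y_i$, and
values $u_i$, $i\in I$.\\
\textbf{Output:} $F(I,u)$.
\begin{enumerate}
\item If $I$ is empty, return $0$.
\item Compute $r_i=\sum_{j\in I}|y_i-y_j|$, $i\in I$, by \eqref{eq:rows}.
\item Set $m=\lfloor(\min I+\max I)/2\rfloor$ and $v_i=|x_i-x_m|$, $i\in I$.
\item Let $L$ and $R$ be the sublists of $I$ with $i<m$ and with $i>m$.
\item Return $\textsc{Recenter}(L,v)+\textsc{Recenter}(R,v)
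+2\sum_{i\in I}(v_i-u_i)r_i$.
\end{enumerate}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:reform}]
For $i\ne j$ we have $\widetilde A_{ij}=a_{ij}-u_i-u_j$. Summing \eqref{eq:u}
gives $\sum_ju_j=a_{\cdot\cdot}/(2(n-1))$, whence
\[
\sum_{j:\,j\ne i}\widetilde A_{ij}=a_{i\cdot}-(n-2)u_i-\sum_{j=1}^nu_j=0.
\]
By symmetry the column sums vanish as well. Since
$\widetilde B_{ij}=b_{ij}-w_i-w_j$ for some vector $w$, it follows that
\[
\sum_{i\ne j}\widetilde A_{ij}\widetilde B_{ij}
=\sum_{i\ne j}\widetilde A_{ij}\,b_{ij}=F(\{1,\dots,n\},u),
\]
where the last equality uses $b_{ii}=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rows}]
Let $\rho_t=\sum_s|z_t-z_s|$. On moving from $z_t$ to $z_{t+1}$, the distances
to $z_1,\dots,z_t$ increase by $z_{t+1}-z_t$, and the other $k-t$ distances
decrease by the same amount. Hence
\begin{equation}\label{eq:rows}
\rho_1=\sum_{s=1}^k(z_s-z_1),\qquad
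\rho_{t+1}=\rho_t+(2t-k)(z_{t+1}-z_t)\quad(1\le t<k),
\end{equation}
which takes $O(k)$ operations in all.
\end{proof}

\end{document}
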